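\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sO}{\tilde O}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\diag}{\operatorname{diag}}

\title{Randomized Recursive Method for Determinants\\
and Linear Systems over Polynomial and Affine Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Monte Carlo method is given for the determinant of an $n\times n$ matrix of
polynomials of degree $d$ in a fixed number $r$ of variables over any field.
It takes $\sO(n^\omega d^r+n^rd^r)$ field operations. This is the cost of one
matrix product for $r\le2$, and the size of the dense answer for $r\ge3$.
For entries of bounded degree, the bound $\sO(n^\omega+n^r)$ holds in every
fixed finitely generated domain of dimension $r\ge1$ over an algebraically
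closed field. Over $\Z[x]$, with a matrix multiplication exponent
$\omega\le7/3$, the method solves a nonsingular system of degree and bit length
at most $h$ in $O((n^3h^2)^{1+\varepsilon})$ bit operations, which is almost
linear in the worst-case size of the solution.
\end{abstract}

\section{Introduction}

Strassen \cite{str} showed that over a field the determinant and the solution
of a linear system cost no more than a matrix product, that is, $O(n^\omega)$
operations. Throughout, $2<\omega\le3$ is the exponent of a bilinear
multiplication algorithm over the ground field. One may take $\omega=2.376$
\cite{cw}, and a recent preprint \cite{ope} gives every $\omega>9/4$ in
characteristic zero.

In an integral domain the methods of Dodgson \cite{dod} and Bareiss \cite{bar}
need $O(n^3)$ operations. Malaschonok \cite{mal} lowered this to $O(n^\omega)$
for matrices with nonzero corner minors, using exact divisions. Villard
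\cite{vil} has now reached the same bound without divisions.

These bounds count an operation in the domain as one step, although the minors
grow with their order. For polynomials of degree $d$ in $r$ variables, the
method of \cite{mal} takes $\sO(n^{\omega+r}d^r)$ operations with coefficients,
where $\sO$ hides logarithmic factors. A product of two such matrices takes only
$\sO(n^\omega d^r)$, and the determinant has only $O(n^rd^r)$ coefficients. So
the question remains whether, when the growth is counted, it is enough to pay for
{\it one matrix product and the size of the answer}.

This is known for $K[x]$, where $K$ is a field \cite{sto3,lnz}, and for $\Z$
\cite{sto5}. Larger domains are usually reduced to $K[x]$ by evaluation and
interpolation \cite{mcc}. This gives $\sO(n^{\omega+r-1}d^r)$ operations for
$r$ variables, and $\sO(n^{\omega+1}h^2)$ bit operations for $\Z[x]$ with
degree and bit length $h$. For characteristic polynomials, the technique of
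Kaltofen and Villard \cite{kv} gains a further fractional power of $n$. The
algorithm of \cite{vil} computes a bivariate determinant of one special form in
$O(n^\omega)$ operations.

Let $R$ be an integral domain, $A\in R^{n\times n}$, $b\in R^n$ and
$\delta=\det A$. If $\delta\ne0$, Cramer's rule gives
$$A^{-1}b=\delta^{-1}G,\qquad G=(\delta_1,\ldots,\delta_n)^T,$$
where $\delta_j$ is the determinant of $A$ with column $j$ replaced by $b$.
We have to compute $\delta$ and $G$. The algorithms of the following theorems are
randomized and may err with probability at most $1/4$. Polynomials are stored
densely, and the constants may depend on $r$.

\begin{theorem}\label{t1}
Let $r\ge1$ be fixed, let $K$ be any field, and let the entries of $A$ and $b$
be polynomials in $K[x_1,\ldots,x_r]$ of total degree at most $d$, $d\ge1$.
Then $\delta$ can be computed in $\sO(n^\omega d^r+n^rd^r)$ operations in $K$.
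If $\delta\ne0$, then $G$ can be computed in $\sO(n^\omega d^r+n^{r+1}d^r)$
operations.
\end{theorem}

\begin{theorem}\label{t2}
Let $r\ge1$ be fixed. Let the entries of $A$ and $b$ lie in
$\Z[x_1,\ldots,x_r]$, with degree and coefficient bit length at most $h$, and
let $\delta\ne0$. For $r=1$ and any fixed $\varepsilon>0$, one can compute
$\delta$ and $G$ in
$$O((n^\kappa h^2)^{1+\varepsilon}),\qquad \kappa=\max(3,(3\omega+5)/4),$$
bit operations. For $r\ge2$ they can be computed in $\sO(n^{r+2}h^{r+1})$ bit
operations, and for $r\ge3$ the determinant alone in $\sO(n^{r+1}h^{r+1})$.
\end{theorem}

Here $\kappa<3.04$ by \cite{cw}. We have $\kappa=3$ as soon as $\omega\le7/3$,
which \cite{ope} provides.

\begin{theorem}\label{t3}
Let $K$ be algebraically closed. Fix an integral domain $R$, finitely generated
over $K$, of Krull dimension $r\ge1$, and fix a finite-dimensional subspace
$W\subset R$. For $A$ and $b$ with entries in $W$, one can compute $\delta$ in
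$\sO(n^\omega+n^r)$ operations in $K$, and, if $\delta\ne0$, $G$ in
$\sO(n^\omega+n^{r+1})$ operations. Each element of the answer is given by the
$\Theta(n^r)$ coordinates described in Section 6.
\end{theorem}

The method uses the block projections of Coppersmith \cite{cop}. Their relation
to invariant factors is studied in \cite{kv,egv}. The closest work is
\cite{vil}, and we take from it the idea of nested projections: the data for a
block of half the order are obtained from a matrix fraction for the current
block. In \cite{vil} the data are Krylov sequences of low degree for a
specially chosen generic pencil. Here they are values on a grid, and the grid
is extended by matrix fractions in {\it every} direction, including the
direction of the primes. This works for every nonsingular matrix, in every
characteristic. Section 6 adapts the use of norms by Trager \cite{tra}.

\section{Recursive Algorithm}

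In Sections 2--4, $R=K[x_1,\ldots,x_r]$. We border $A$ by a unit matrix so that
$n\ge2$ is a power of two, and put $N=nd$. The letter $m$ denotes a power of two,
$m\le n$. Random elements are drawn from a set $\Omega\subset K$ with $N^a$
elements, where $a$ is a large constant. If $K$ is too small, we pass to an
extension of degree $O(\log N)$; this costs only logarithmic factors. We make
three independent random choices.

\begin{enumerate}
\item We substitute $x_j\to x_j+\gamma_jx_1$, $j\ge2$, with random $\gamma_j$.
If $\delta\ne0$, then with high probability $\delta$ now contains the monomial
$x_1^{\deg\delta}$. The substitution is undone at the end.
\item We draw $r$ sequences of $CN$ elements, where $C$ is the constant of
Lemma~\ref{rec}. The {\it grid} $\Gamma_m\subset K^r$ is the product of their
initial segments of length $CN/m$. A {\it line} is a line parallel to an axis
through a point of $\Gamma_1$. If $A$ is singular at the first grid point, we
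answer $\delta=0$. From now on $\delta\neq0$.
\item We draw all coefficients of two matrices $X,Y\in R^{n\times n}$ of degree
at most $d$. Let $X_m$ and $Y_m$ consist of their first $m$ columns, and put
$$F_m=A^{-1}X_m,\qquad H_m=Y_m^TA^{-1}X_m .$$
\end{enumerate}

Let $s_n\mid\cdots\mid s_2\mid s_1$ be the monic invariant factors of $A$ over
$K(x_2,\ldots,x_r)[x_1]$. Put $s_{n+1}=1$ and $f_i=s_i/s_{i+1}$. By the first
choice and Gauss's lemma, $f_i\in R$, the total degree of $f_i$ equals its
degree in $x_1$, and
\begin{equation}\label{prod}
\delta=\gamma\prod_{i=1}^n f_i^{\,i},\qquad \gamma\in K,\qquad
\sum_i i\deg f_i\le N .
\end{equation}

We start with $m=n$ and compute the values of $H_n$ on $\Gamma_n$ directly.
One recursive step receives the values of $H_m$ on $\Gamma_m$.

\subsection{The first step}

On every line parallel to the axis $x_1$ that meets $\Gamma_m$, we know $CN/m$
values of $H_m$. From them we find polynomial matrices $P,Q$ of degree $O(N/m)$
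such that
$$H_m=PQ^{-1}$$
on the whole line (Lemma~\ref{rec}). A single entry of $H_m$ may have degree
$N$, and then its own values do not determine it.

\subsection{The second step}

We compute the Smith form of each $Q$. It consists of the restrictions of
$s_1,\ldots,s_m$ to the line (Lemmas \ref{inv} and \ref{spec}). For
$m/2\le i<m$, and also for $i=n$ if $m=n$, this gives the restrictions of $f_i$.
Since $\deg f_i\le2N/m$, we obtain $f_i$ by interpolation in $x_2,\ldots,x_r$.
If $m=2$, the recursion stops.

\subsection{The third step}

We evaluate the fractions $PQ^{-1}$ at the next $CN/m$ values of $x_1$. This
doubles the grid in the first direction. Then we find fractions in the same way
on all lines of the new grid parallel to the axis $x_2$, and double the grid in
the second direction. After $r$ doublings we know $H_m$ on $\Gamma_{m/2}$.

\subsection{The fourth step}

At every point we keep only the upper left block of order $m/2$. It is
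$H_{m/2}$.

\subsection{The recursion as a whole}

The computation is the chain
$$H_n|_{\Gamma_n}\to H_n|_{\Gamma_{n/2}}\to H_{n/2}|_{\Gamma_{n/2}}\to\cdots
\to H_2|_{\Gamma_2}.$$
Along it we collect $f_n,\ldots,f_1$. The determinant of $A$ at one grid point
gives $\gamma$, and (\ref{prod}) gives $\delta$.

To solve the system we also carry the values of $F_m$ along the chain.
Lemma~\ref{rec} extends them along a line together with those of $H_m$. At the
end we have the first column of $A^{-1}X$ on $\Gamma_2$. We repeat the
computation with $b$ added to the first column of $X$, and subtract. This gives
$A^{-1}b$ on $\Gamma_2$. We multiply by the values of $\delta$ and interpolate
$G$, whose degree is at most $N$.

\section{The Proof of the Main Lemmas}

For use in Section 5 we treat two rings together: $E=K[\lambda]$ and $E=\Z$.
The {\it size} of an element is its degree or its bit length. The size of a
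matrix is the largest size of an entry. A {\it place} is a polynomial
$\lambda-c$ or a prime, and the {\it value} at a place is the residue modulo it.
The {\it box} $\mathcal B\subset E^n$ is
$$\{v:\deg v\le d\}\qquad\text{or}\qquad\{v:-L/2\le v_j<L/2\},$$
where $L\ge4n$ is even. The vectors $e_j$ are the unit vectors.

In Lemmas 1--4, $A\in E^{n\times n}$ is nonsingular, $X,Y\in E^{n\times m}$, and
the columns of all three matrices lie in $\mathcal B$. Let $B\ge1$ be an integer
that bounds the sizes of the vectors of $\mathcal B$. We call $X$
{\it $B$-complete for $A$} if every $v\in\mathcal B$ has a representation
\begin{equation}\label{rep}
tv=Xq+Az,\qquad 0\ne t\in E,\quad q\in E^m,\quad z\in E^n,
\end{equation}
with $t,q,z$ of size at most $B$.

\subsection{Short relations}

\begin{lemma}\label{rel}
If $X$ is $B$-complete for $A$, then there are $m$ relations $Xq+Az=0$ of size
at most $3B+2$ whose vectors $q$ are linearly independent over $E$.
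\end{lemma}

\begin{proof}
Let $\varphi$ be a linear form over the fraction field of $E$ that vanishes on
the vectors $q$ of all relations of this size. We must show that $\varphi=0$.

Let $v,v',v''\in\mathcal B$ and $v''=\alpha v+\alpha'v'$. Here $\alpha,\alpha'$
have degree at most $1$ if $E=K[\lambda]$, and belong to $\{0,\pm1\}$ if $E=\Z$.
Take any representations (\ref{rep}) of the three vectors. Multiplying the
equation by $tt't''$, we get a relation of size at most $3B+2$ with the vector
$$tt'q''-\alpha t't''q-\alpha'tt''q'.$$
Therefore
$$\frac{\varphi(q'')}{t''}=\alpha\frac{\varphi(q)}{t}
+\alpha'\frac{\varphi(q')}{t'}.$$
The case $\alpha=1$, $\alpha'=0$ shows that $\psi(v)=\varphi(q)/t$ does not
depend on the representation. Every vector of the box is obtained from the
$e_j$ by such combinations without leaving the box. Hence
$\psi(v)=\sum_jv_j\psi(e_j)$.

Column $j$ of $A$ has the representation $t=1$, $q=0$, $z=e_j$, so $\psi$
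vanishes on it. Since $A$ is nonsingular, $\psi=0$. Column $i$ of $X$ has the
representation $t=1$, $q=e_i$, $z=0$. So $\varphi(e_i)=0$.
\end{proof}

We call a family of elements of $K$ {\it $\eta$-random} if they are independent
and each takes every value with probability at most $\eta$. A nonzero polynomial
of degree $k$ over $\bar K$ vanishes at such a family with probability at most
$k\eta$ (the Schwartz--Zippel bound).

\begin{lemma}\label{ran}
Let $E=K[\lambda]$ and $B\ge nd/m$. If the coefficients of $X$ are
$\eta$-random, then $X$ is $B$-complete for $A$ with probability at least
$1-m(B+1)\eta$.
\end{lemma}

\begin{proof}
Let $U_j$ be the $K$-space of all vectors $Xq+Az$ with $\deg q,\deg z\le B$ and
$q_i=0$ for $i>j$. In the space of vectors of degree at most $B+d$, the
codimension of $U_0$ is $nd$. Call $v\in\mathcal B$ {\it new} for $U_j$ if
$v,\lambda v,\ldots,\lambda^Bv$ are linearly independent modulo $U_j$. The matrix
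$X$ is $B$-complete exactly when no vector is new for $U_m$.

Expose the columns one by one. If some vector is new for $U_j$, then a minor of
order $B+1$ is a nonzero polynomial in the coefficients of $v$. So column $j+1$
is new with probability at least $1-(B+1)\eta$. If $X$ is not complete, new
vectors exist for every $j$. But the columns cannot all be new, because each new
column raises the dimension by $B+1$, and $m(B+1)>nd$. Summing over $j$ gives
the bound.
\end{proof}

\subsection{Reconstruction on a line}

Put $F=A^{-1}X$, $H=Y^TF$ and $\Lambda=\{q\in E^m:Hq\in E^m\}$.

We need the following property of reduced bases. Suppose that a submodule of
full rank in $E^{2m}$ contains $m$ independent vectors of size at most $\beta$.
For $K[\lambda]$, the $m$ vectors of least degree in a reduced basis have size at
most $\beta$. For $\Z$, the first $m$ vectors of an LLL-reduced basis have size
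at most $\beta+O(m)$; this holds also for the variant of reduction in \cite{nsv}.

\begin{lemma}\label{rec}
There is an absolute integer constant $C\ge10$ with the following property. Let
$X$ be $B$-complete for $A$, and $Y$ for $A^T$. If $E=\Z$, let also
$B\ge m+\log_2n$. From the values of $H$ at $CB$ distinct places not dividing
$\det A$, one basis reduction gives a basis matrix $Q$ of $\Lambda$ and $P=HQ$,
both of size $O(B)$. From the values of $F$ at these places one then obtains
$FQ$ by scalar rational reconstruction. The matrix $Q$ is invertible at every
place not dividing $\det A$.
\end{lemma}

\begin{proof}
None of the implied constants below depends on $C$. Let $M$ be the product of the
places, and put
$$\mathcal R=\{(q,w)\in E^{2m}:w=Hq\}\subset
\mathcal M=\{(q,w)\in E^{2m}:w\equiv Hq\bmod M\}.$$
The given values determine $\mathcal M$. A relation $Xq+Az=0$ gives $Hq=-Y^Tz$.
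By Lemma~\ref{rel}, $\mathcal R$ therefore contains $m$ independent vectors of
size $O(B)$. So a reduced basis of $\mathcal M$ begins with $m$ vectors $(q,w)$
of size $O(B)$. Let their two parts be the columns of $Q$ and $P$.

Lemma~\ref{rel} for $A^T$ and $Y$ gives matrices $Q',P'$ over $E$ of size $O(B)$
with $Q'H=P'$ and $\det Q'\ne0$. The matrix $Q'P-P'Q$ is divisible by $M$ and
has size $O(B)$. For large $C$ it is zero, and so $P=HQ$.

Our $m$ vectors thus lie in $\mathcal R$, which has rank $m$. They are part of a
basis of $\mathcal M\supset\mathcal R$, so they form a basis of $\mathcal R$.
Hence $Q$ is a basis of $\Lambda$. Since $(\det A)E^m\subset\Lambda$, the
determinant of $Q$ divides $(\det A)^m$.

Finally, completeness of $Y$ gives $te_j=Yp+A^Tu$ with $t,p,u$ of size at most
$B$. Then
$$t\,e_j^TFQ=p^TP+u^TXQ .$$
So every entry of $FQ$ is a fraction with numerator and denominator of size
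$O(B)$, and its reduced denominator divides $\det A$. For large $C$, rational
reconstruction recovers it from its residue modulo $M$.
\end{proof}

The values at any further place not dividing $\det A$ are given by $H=PQ^{-1}$
and $F=(FQ)Q^{-1}$.

\subsection{Invariant factors}

\begin{lemma}\label{inv}
Let $E=K[\lambda]$, and let $s_n\mid\cdots\mid s_1$ be the invariant factors of
$A$. If the coefficients of $X$ and $Y$ are $\eta$-random, then with probability
at least $1-2m^2nd\,\eta$ a basis matrix of $\Lambda$ has the invariant factors
$s_1,\ldots,s_m$.
\end{lemma}

\begin{proof}
Write $A=U\diag(s_i)V$ with unimodular $U,V$. Then
$$H=(Y^TV^{-1})\diag(1/s_i)(U^{-1}X).$$
By the Cauchy--Binet formula, each minor of $H$ of order $k$ becomes a polynomial
after multiplication by $s_1\cdots s_k$.

Let $\alpha\in\bar K$ be a root of $s_1$. For the corner minor, the value of this
product at $\alpha$ is a polynomial of degree $2k$ in the coefficients of $X$
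and $Y$. This polynomial is nonzero: it equals $1$ when $X$ consists of the
first columns of $U(\alpha)$, and $Y^T$ of the first rows of $V(\alpha)$.

So, with the stated probability, for all such $\alpha$ and all $k\le m$ the least
order at $\alpha$ of a minor of order $k$ is $-\ord_\alpha(s_1\cdots s_k)$.
The matrix $H$ has no other poles. Hence the denominators in its
Smith--McMillan form are $s_1,\ldots,s_m$. In the coordinates of that form,
$\Lambda=s_1E\oplus\cdots\oplus s_mE$.
\end{proof}

We return to the matrix $A$ over $R$, and write $y=(x_2,\ldots,x_r)$.

\begin{lemma}\label{spec}
There is a nonzero $\rho\in\bar K[y]$ of degree at most $2nN^2$ such that
$A(x_1,c)$ has the invariant factors $s_i(x_1,c)$ whenever $\rho(c)\ne0$.
\end{lemma}

\begin{proof}
The monic gcd of the minors of order $k$ is $g_k=s_n\cdots s_{n-k+1}$. The
quotients of these minors by $g_k$ lie in $R$, have degree at most $N$, and have
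gcd $1$ in $K(y)[x_1]$. Let $u$ be a nonzero quotient. Some $\bar K$-linear
combination $v$ of the quotients vanishes at no root of $u$. The ideal $(u,v)$
then contains a nonzero $\rho_k\in\bar K[y]$ of degree at most $2N^2$: the
resultant in $x_1$, or $u$ itself if it is free of $x_1$. If $\rho_k(c)\ne0$,
then $g_k(x_1,c)$ is the gcd of the specialized minors. Take
$\rho=\rho_1\cdots\rho_n$.
\end{proof}

\subsection{Correctness of the algorithm}

The first random choice fails with probability at most $N/|\Omega|$. Except with
probability $N^{O(1)}/|\Omega|$, each of the $r$ sequences has distinct terms,
and neither $\delta$ nor $\rho$ vanishes at a point of $\Gamma_1$.

Fix a line parallel to the axis $x_j$. Fix also all coefficients of $X$ and $Y$
except those of $1,x_j,\ldots,x_j^d$. The restrictions of $X$ and $Y$ to the line
then have $\eta$-random coefficients, with $\eta=1/|\Omega|$. This remains true
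when $b$ is added to a column. So Lemmas \ref{ran} and \ref{inv} apply to $X_m$
and $Y_m$, with $B=N/m$.

There are $N^{O(1)}$ lines and $\log_2n$ values of $m$. Hence the conclusions of
all the lemmas hold everywhere, except with probability $N^{O(1)}/|\Omega|$, and
then every step of Section 2 is correct. The exponent depends only on $r$, so a
large $a$ makes the error probability as small as we wish.

\section{The Number of Operations}

We use the following known bounds.

\begin{itemize}
\item In a fixed number of variables, multiplication, exact division, evaluation
and interpolation on a grid, and substitutions $x_j\to x_j+\gamma x_1$ take
softly linear time. So do the univariate extended gcd, simultaneous modular
reduction, Chinese remaindering and rational reconstruction \cite{gg}.
\item Consider the vectors in $K[\lambda]^k$ that satisfy $\sigma\ge k$ linear
conditions, each on the value at one point. A reduced basis of this module can be
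found in $\sO(k^{\omega-1}\sigma)$ operations \cite{jnsv}.
\item The Smith form \cite{sto3} and a reduced form \cite{gjv} of a nonsingular
matrix of order $m$ and degree $B$ over $K[\lambda]$ can be found by Las Vegas
algorithms in $\sO(m^\omega B)$ expected operations, provided that $|K|$ exceeds
a fixed polynomial in $mB$.
\end{itemize}

We stop the computation if an inversion or a reconstruction fails, or if the
expected cost is exceeded by a large constant factor. The total error probability
stays below $1/4$.

For the module $\mathcal M$ we have $k=2m$ and $\sigma=CmB$, where $B=N/m$. So
one line costs $\sO(m^\omega B)$, including the Smith form and the new values. A
recursive step treats $O(B^{r-1})$ lines. The factors $f_i$ found in it have
degrees with sum at most $2B$, and their interpolation costs $\sO(B^r)$. The cost
$S(m)$ of the recursion from order $m$ downwards therefore satisfies
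$$S(m)=S(m/2)+\sO\bigl(m^\omega(N/m)^r\bigr).$$
The quantity $m^{\omega-r}N^r$ is monotone in $m$. Hence
$$S(n)=\sO(n^\omega d^r+N^r).$$
The initial values cost $\sO(n^\omega d^r)$. The product (\ref{prod}), formed by a
balanced tree, and the inverse substitution cost $\sO(N^r)$.

If we carry $F_m$, one line costs $\sO(nm^{\omega-1}B)$. A step then costs
$\sO(nm^{\omega-1-r}N^r)$, and the sum over $m$ is $\sO(n^\omega d^r+nN^r)$. The
final interpolation costs $\sO(nN^r)$. Theorem~\ref{t1} is proved.

\section{Integer Coefficients}

Let $T=(nh)^a$ with a large constant $a$. For $r\ge2$ we apply Theorem~\ref{t1}
modulo $\sO(nh)$ random primes from $[T,2T]$ and use Chinese remaindering. With
high probability $\delta$ is nonzero modulo all of them. If we impose the time
limit on all runs together, each run errs with probability $(nh)^{O(1)}/T$. This
proves Theorem~\ref{t2} for $r\ge2$.

For $r=1$ this would cost $\sO(n^{\omega+1}h^2)$. Instead we make the primes a
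second direction of the grid.

\subsection{Completeness over the integers}

\begin{lemma}\label{int}
Let $A\in\Z^{n\times n}$ be nonsingular with columns in $\mathcal B$, and let
$B_0\ge(8n/m)\log_2(4nL)$ be an integer. If the $m$ columns of $X$ are
independent and uniform in $\mathcal B$, then $X$ is $5B_0$-complete for $A$ with
probability at least $1-\exp(-m/32)$.
\end{lemma}

\begin{proof}
Call a vector {\it old} for a list of columns if it has a representation
(\ref{rep}) of size at most $B_0$ that uses only these columns of $X$. Let $X'$
consist of the columns that are not old for the preceding ones, and let $l$ be
their number.

The map $(q,z)\mapsto X'q+Az$ is injective on the integer points of
$[0,2^{B_0})^{l+n}$. Indeed, a collision must involve a column of $X'$, and the
last column involved would be old. The image has at most $(2nL2^{B_0})^n$
points. So $lB_0\le n\log_2(2nL)$, and $l\le m/8$.

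Let $\mathcal G\subset\mathcal B$ be the set of vectors that are old for the whole
of $X$. As long as the old vectors have density less than $3/4$, the next column
enters $X'$ with probability more than $1/4$. Since $l\le m/8$, Hoeffding's
inequality shows that $\mathcal G$ has density at least $3/4$, except with
probability $\exp(-m/32)$.

The box is a system of residues modulo $L$. So every $v\in\mathcal B$ can be
written as $v=g_1-g_2+Lu$, with $g_1,g_2\in\mathcal G$ and $u\in\{0,\pm1\}^n$.
The shift by $u$ takes at most a fraction $n/L\le1/4$ of the box outside it. Hence
$u=g_3-g_4$ with $g_3,g_4\in\mathcal G$. Combining the four representations gives
one for $v$, of size at most $4B_0+\log_2L+3\le5B_0$.
\end{proof}

\subsection{The grid}

Let $L$ be the least power of two with $L\ge2^hT^{h+4}$. We now put
$$N=40\,n\log_2(4nL)=\sO(nh),\qquad B=N/m .$$
The polynomials $\delta,\delta_j$ have degree at most $N$, and the sum of the
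absolute values of the coefficients of each is at most $2^N$.

Draw $CN$ integers $c$ from $[0,T)$ and $CN$ primes $p$ from $[T,2T]$. The grid
$\Gamma_m$ is the product of the initial segments of length $CN/m$. The value of
a matrix at $(c,p)$ is its value at $x=c$ modulo $p$. A line with fixed $p$
corresponds to $E=\mathbb F_p[x]$, and a line with fixed $c$ to $E=\Z$.

The matrices $X$ and $Y$ have degree at most $h$. Their constant coefficients are
uniform in $[-L/2,L/2)$, and their other coefficients in $[0,2T)$. Modulo $p$ the
coefficients are $(2/T)$-random, so Lemmas \ref{ran} and \ref{inv} apply.

At $x=c$, the entries of $A$ and $b$, and the nonconstant parts of $X$ and $Y$,
are at most $L/T^2$ in absolute value. So $X(c)$ and $Y(c)$ are within total
variation distance $O(n^2/T^2)$ of matrices with independent uniform columns in
$\mathcal B$, also after adding $b$. Lemma~\ref{int} therefore applies with
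$B_0=B/5$, up to this error.

Lemma~\ref{spec} holds with primes in place of points. In its proof, take $g_k$
primitive in $\Z[x]$. The combination $v$ has to avoid at most $N$ hyperplanes,
so its coefficients can be taken from $\{0,\ldots,N\}$. Then $\rho$ is a nonzero
integer with $N^{O(1)}$ bits. It suffices that $p$ divide neither $\rho$ nor the
leading coefficient of $\delta$.

Let $m_0$ and $m_1$ be the least powers of two with
$$m_0\ge n^{(\omega-1)/4},\qquad m_1\ge32\ln T .$$
If $m_0<m_1$, then $n$ is polylogarithmic in $nh$ and the ordinary modular method
suffices. Otherwise we use lines with fixed $c$ only for $m_1\le m\le m_0$. In
this range $\exp(-m/32)\le1/T$, and $B\ge m+\log_2n$ because $m\le2\sqrt n$.

Thus, except with probability $N^{O(1)}/T$, the integers are distinct, the primes
are distinct, $\delta$ has no zero on $\Gamma_1$, and all the lemmas that we use
hold on all lines.

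\subsection{The computation and its cost}

There are three stages. In all of them we carry $F_m$ as well as $H_m$.

\begin{enumerate}
\item For each prime of $\Gamma_{m_0}$ separately, run the recursion on its line
from order $n$ to order $m_0$. This costs $\sO(n^\omega h)$ for each prime, and
$\sO(n^{\omega+1}h^2/m_0)$ in all.
\item Run the recursion in both directions from order $m_0$ to order $m_1$.
\item Keep the order $m_1$ and extend the grid in both directions to $\Gamma_1$.
Compute the Smith forms for all primes of $\Gamma_1$.
\end{enumerate}

The algorithm of \cite{nsv} reduces a lattice basis of dimension $2m$ with
$\beta$-bit entries in $O((m^5\beta)^{1+\varepsilon})$ bit operations. Up to
logarithmic factors and the power $1+\varepsilon$, a step of the second stage
therefore costs
$$B\,(nm^{\omega-1}B+m^5B)\le nN^2+m_0^3N^2 .$$
The third stage costs $nN^2$ in the same sense, since $m_1$ is logarithmic. By
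the choice of $m_0$, both $n^{\omega+1}/m_0$ and $m_0^3n^2$ are
$O(n^{(3\omega+5)/4})$.

Each monic $f_i\in\mathbb Q[x]$ is now known modulo at least $CN/(2i)$ primes. Let
$f_i^*$ be its primitive integer multiple. Since $(f_i^*)^i$ divides $\delta$,
the degree of $f_i^*$ is at most $N/i$ and its Mahler measure is at most
$2^{N/i}$. So its coefficients are at most $2^{2N/i}$ in absolute value, and
rational reconstruction recovers $f_i$.

The constant in (\ref{prod}) is found from one integer determinant $\det A(c)$,
in $\sO(n^\omega h)$ expected bit operations \cite{sto5}. Then $G$ is known on
$\Gamma_1$, and interpolation and Chinese remaindering give it in $\sO(nN^2)$ bit
operations. Theorem~\ref{t2} is proved.

\section{Affine Domains}

In this section all constants may depend on $R$ and $W$.

\subsection{Representation of the elements}

Enlarge $W$ so that it contains $1$ and generators of $R$. It then embeds the
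variety of $R$ in an affine space. Normalize the projective closure, and embed
the result by a very ample power of the hyperplane bundle. We get a normal
projective variety $\mathcal V$ of dimension $r$, on which every element of $W$
is a linear form divided by one fixed coordinate $z_0$. So we may assume that the
entries of $A$ and $b$ are linear forms. Then $\delta$ and the $\delta_j$ are
forms of degree $n$ in the homogeneous coordinate ring $\mathcal S$.

Fix general linear forms $x_0,\ldots,x_r,\theta$. The map
$\pi=(x_0:\cdots:x_r)$ is finite and separable, of degree $e=\deg\mathcal V$. The
form $\theta$ has a monic minimal polynomial $\Phi$ of degree $e$ over
$K[x_0,\ldots,x_r]$. Put $\Phi'=\partial\Phi/\partial\theta$. Every $u\in\mathcal S$
is integral over this polynomial ring, so it has a unique representation
\begin{equation}\label{kro}
\Phi'u=\sum_{j<e}c_j(x_0,\ldots,x_r)\,\theta^j
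\end{equation}
with polynomials $c_j$. If $u$ is a form of degree $n$, then $c_j$ is a form of
degree $n+e-1-j$. The coefficients of the $c_j$ are the coordinates meant in
Theorem~\ref{t3}.

The singular locus of $\mathcal V$ has codimension at least $2$. By Bertini's
theorems \cite{jou}, a general linear section of codimension $r-1$ is a smooth
irreducible curve. Since the $x_j$ are general, the same holds for the preimages
under $\pi$ of the lines in a fixed dense open set of lines of $\mathbb P^r$.

\subsection{Two norms}

Replace every entry of $A$ by the $e\times e$ matrix of multiplication by it over
$K(x_0,\ldots,x_r)$. The determinant of the resulting matrix is the norm $\nu$ of
$\delta$, a form of degree $en$. After we set one variable to $1$ and clear a
denominator, this matrix has bounded degree in $r$ variables. So
Theorem~\ref{t1} gives $\nu$ in $\sO(n^\omega+n^r)$ operations. If $\nu=0$, then
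$\delta=0$.

Otherwise choose a random point $o\in\mathbb P^r$ with $x_0=1$. With high
probability neither $\nu$ nor the discriminant of $\Phi$ vanishes at $o$. By
substitutions $x_j\to x_j+\gamma_jx_0$ we make $o=(1:0:\cdots:0)$. Over $o$ lie
$e$ points. At these points $\pi$ is \'etale, $\delta\ne0$, and the values of
$\theta/x_0$ are distinct.

Choose a random linear form $x_0'$. If it vanishes at none of these points, then
$\pi'=(x_0':x_1:\cdots:x_r)$ is also finite of degree $e$, and \'etale over $o$.
Compute the norm $\nu'$ of $\delta$ for $\pi'$ in the same way. The multiplication
matrices needed for this come from an elimination of bounded size, which takes
$O(1)$ operations.

\subsection{Recovery of the determinant}

Let $y=(y_2,\ldots,y_r)$ run over a random grid of side $n+e$. Put
$$\mathcal O=\mathcal S/(x_1-1,\,x_2-y_2,\ldots,x_r-y_r),\qquad \lambda=x_0 .$$
With high probability this is the ring of a smooth irreducible affine curve. Its
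points at infinity are the $e$ points over $o$. Both projections are \'etale over
$o$, so $\nu$ and $\nu'$ restrict to the norms of $\delta$ on the curve. We claim
that with high probability
\begin{equation}\label{gcd}
\nu\mathcal O+\nu'\mathcal O=\delta\mathcal O .
\end{equation}

Let $\Sigma$ be the set of zeros of $\nu$ on the curve. It contains the zeros of
$\delta$, has at most $e^2n$ points, and does not depend on $x_0'$. Suppose that
$x_0'$ takes distinct values on $\Sigma$ and has nonzero differential at each of
its points. This excludes $O(n^2)$ hyperplanes of linear forms. For $p\in\Sigma$
we then have
$$\ord_p\nu'=\sum_{p':\,x_0'(p')=x_0'(p)}\ord_{p'}\delta
=\ord_p\delta\le\ord_p\nu .$$
Outside $\Sigma$ both $\nu$ and $\delta$ are units. This proves (\ref{gcd}).

Write the elements $u\in\mathcal O$ in the form (\ref{kro}), with
$c_j\in K[\lambda]$. At each point at infinity, $\lambda$ has a simple pole and
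$\Phi'$ has a pole of order $e-1$. The $e$ values of $\theta/\lambda$ at these
points are distinct, and a nonzero polynomial of degree less than $e$ cannot
vanish at all of them. So the largest order of a pole of $u$ is
$$\max_j(\deg c_j+j)-e+1 .$$
The element $\delta$ has a pole of order exactly $n$ at each point at infinity. A
function without poles on an irreducible projective curve is constant. Hence the
nonzero elements of $\delta\mathcal O$ with the least value of
$\max_j(\deg c_j+j)$ are the scalar multiples of $\delta$.

We find one of them as follows. Fix finitely many generators $w$ of $\mathcal S$
as a module over $K[x_0,\ldots,x_r]$. By (\ref{gcd}), the elements $\nu w$ and
$\nu'w$ generate $\delta\mathcal O$ over $K[\lambda]$. Their representations cost
$\sO(n)$ operations: arithmetic in $K(\lambda)[\theta]/(\Phi)$ is softly linear in
the degree, and we substitute $x_0'$ into $\nu'$ by binary splitting. Multiply
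coordinate $j$ by $\lambda^j$. Triangularize this bounded set of vectors by
extended gcds, reduce the resulting basis, and take a vector of least degree.
This also costs $\sO(n)$.

It remains to fix the scalar. For $u=\delta$, the coefficient of
$\lambda^{n+e-1-j}$ in $c_j$ is $c_j(o)$. These numbers do not depend on $y$ and
are not all zero. They are obtained from one determinant over the ring
$K[\theta]/(\Phi(o,\theta))$, which takes $O(n^\omega)$ ring operations
\cite{vil}.

Now we interpolate the $c_j$ in $y$ and undo the substitutions. There are
$O(n^{r-1})$ curves, so this part, including the evaluation of $\nu$ and $\nu'$
on the grid, costs $\sO(n^\omega+n^r)$. We have imposed $n^{O(1)}$ conditions on
the random choices. Each is the nonvanishing of a nonzero polynomial of degree
$n^{O(1)}$, so a sample set of polynomial size suffices.

Finally, Theorem~\ref{t1}, applied to the system of order $en$, gives the
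coordinates of $A^{-1}b$ in the basis $1,\theta,\ldots,\theta^{e-1}$, with a common
denominator. Multiplication by $\Phi'\delta$ and exact division give the
representation (\ref{kro}) of each $\delta_j$ in $\sO(n^r)$ operations.
Theorem~\ref{t3} is proved.

\section{Example}

Let $Z_n$ be the matrix of the cyclic shift of order $n$. Over $\mathbb Q[x,y]$
take
$$A=xI_n-yZ_n,\qquad \delta=x^n-y^n .$$
Every entry of $A^{-1}$ has the denominator $\delta$. Put $B=n/m$, and let
$X_m=Y_m$ consist of the unit vectors $e_B,e_{2B},\ldots,e_n$. From
$$A^{-1}=\Bigl(\sum_{k<B}x^{B-1-k}y^kZ_n^k\Bigr)(x^BI_n-y^BZ_n^B)^{-1}$$
we obtain
$$H_m=x^{B-1}(x^BI_m-y^BZ_m)^{-1}.$$
For $n=4$, $m=2$ this reads
$$H_2=\frac1{x^4-y^4}\begin{pmatrix}x^3&xy^2\\xy^2&x^3\end{pmatrix}
=x\begin{pmatrix}x^2&-y^2\\-y^2&x^2\end{pmatrix}^{-1}.$$
The entries have degree $n$, but the matrix fraction has degree $n/m$ in each
variable. This is why a grid of side $O(n/m)$ is enough.

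The choice of the projections matters. Take instead the first $m\ge2$ unit vectors.
Then $H_m^{-1}$ is polynomial except for one corner entry $-y^{n-m+1}/x^{n-m}$.
On the line $y=1$, every fraction $PQ^{-1}$ for $H_m$ then has degree at least
$n-m$. Lemmas \ref{rel} and \ref{ran} show that random projections avoid this.

\section{Conclusion}

The recursion of \cite{mal} halves the order of the blocks, but it works with
minors of full size already at the upper levels. In the method described here, a
block of order $m$ is known at only $O(nd/m)$ points in each direction. Over a
field, the first level then costs one matrix product, the last level costs the
size of the answer, and the cost of every other level lies between these two.

For $r\ge3$, the determinant in Theorem~\ref{t1} takes softly linear time in its
dense size even with classical matrix multiplication. The Sylvester matrix gives
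an application. The resultant of two polynomials of degree at most $n$, whose
coefficients have degree at most $d$ in a fixed number $r\ge3$ of parameters, can
be computed in $\sO(n^rd^r)$ operations over any field, with no genericity
assumption.

All these algorithms are of Monte Carlo type, and we do not obtain deterministic
ones. For the determinant alone over $\Z[x]$ and $\Z[x,y]$, we do not reach the
bounds $\sO(n^\omega h^2)$ and $\sO(n^3h^3)$ that Theorem~\ref{t1} suggests.

\end{document}
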